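# A SHORT PROOF OF YUE'S CONVERGENCE THEOREM FOR ρ-INCREASING FAMILIES OF POINT-TO-SET MAPS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Zangwill (1969) studied iterations $x_{n+1}\in F(x_n)$ on a compact set. He proved that they accumulate only at solutions if, at every other point, $F$ is nonempty, is closed and strictly improves a continuous function $h$. Huard (1975) treated models in which the subproblems are solved within a vanishing tolerance, and Denel (1979) considered families of maps that decrease with a parameter.

Yue (1982) worked with a family $F_\rho$ that increases with $\rho$. His main result (Theorem 2 there) concerns an algorithm that uses $F_{\rho_n}$ at step $n$, where $\rho_n\to0$, and that may make null steps $x_{n+1}=x_n$. His Theorem 4 is the version with two phases.

Yue's proof, the only one of this theorem known to us, has four stages:

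1. a neighbourhood estimate (his Theorem 1), proved by contradiction with auxiliary sequences;
2. a version of the estimate that is uniform in small $\rho$;
3. a case distinction that disposes of null steps;
4. a second contradiction, obtained by applying the estimate to the iterates.

For the special case of a single map, the simplest proof known to us is the classical one of Zangwill (1969), also found in Luenberger (1973). It has two stages. One first shows that the whole sequence $h(x_n)$ converges to the value of $h$ at the accumulation point. One then takes a limit of the successors $x_{n_k+1}$. The related invariance principle of Cortés, Martínez and Bullo (2005, Theorem C.1) is proved by studying the entire limit set.

Here we prove Yue's full theorem with one extraction of a subsequence and no preliminary result. Two observations make this possible.

* A null step of Yue's algorithm satisfies $x_{n+1}\in F_{\rho_n}(x_n)$, exactly as any other step does. It needs no separate limiting argument.
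* Every subsequence satisfies $n_k+1\le n_{k+1}$. This bounds the value of $h$ at the limit of the successors, so the convergence of $h(x_n)$ is not needed.

The tools are not new. The limit of successors is Zangwill's device, and Yue uses the same compactness argument inside his neighbourhood estimate. The comparison of the indices $n_k+1$ and $n_{k+1}$ appears, for upper-bound minimization methods, in Razaviyayn, Hong and Luo (2013, proof of Theorem 1). Our contribution is to show that, with the observation on null steps, these tools already make up the whole proof.

The same argument proves the two-phase theorem. There it also replaces Yue's neighbourhood assumption H5 by a weaker pointwise one, which is necessary when the tolerances are positive.

## 2. Notations and Definitions.

We fix the following objects:

$E$, a compact subset of $R^d$ (any compact metric space will do);

$\mathscr P(E)$, the collection of all subsets of $E$;

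$F_\rho:E\to\mathscr P(E)$, $\rho\ge0$, an increasing family;

$P\subset E$, a solution set for this family.

**Definition.** *The family $\{F_\rho\}$ is increasing if $F_\rho(x)\subset F_\sigma(x)$ for all $x\in E$ and $0\le\rho\le\sigma$.*

In Yue's Section 2 this inclusion appears reversed. The direction above is the one used in his proofs and applications.

**Definition.** *A set $P\subset E$ is a solution set if*

$$F_0(x)\ne\emptyset\quad\text{and}\quad x\notin F_0(x),\qquad\forall x\in E\setminus P.\tag{1}$$

Yue takes $P=\{x\in E\mid x\in\Omega\text{ or }F_0(x)=\emptyset\}$, where $\Omega$ contains all fixed points of $F_0$. These are exactly the sets satisfying (1). They need not be closed.

## 3. Assumptions.

**H1:** If $r_k\ge0$, $r_k\to0$, $u_k\to x\in E\setminus P$, $v_k\to y$ and $v_k\in F_{r_k}(u_k)$ for all $k$, then $y\in F_0(x)$.

**H2:** There is a continuous $h:E\to R$ such that, for all $\rho\ge0$ and $x\in E\setminus P$,

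$$x\notin F_\rho(x),\quad y\in F_\rho(x)\quad\Longrightarrow\quad h(y)>h(x).$$

These are Yue's assumptions, except that he imposes H1 at the points of $P$ as well.

## 4. Algorithm A1.

Choose $x_0\in E$ and numbers $\rho_n\ge0$ with $\rho_n\to0$. Yue takes $\{\rho_n\}$ monotone, which we do not need.

Step $n$: apply the first of these rules that fits.

(a) If $x_n\in P$, stop.

(b) If $F_{\rho_n}(x_n)$ is empty or contains $x_n$, put $x_{n+1}=x_n$.

(c) Otherwise take any $x_{n+1}\in F_{\rho_n}(x_n)$.

## 5. Convergence Property.

**Theorem 1** (Yue (1982), Theorem 2). *Let $E$ be compact, let $\{F_\rho\}$ be an increasing family with solution set $P$, and let* H1 *and* H2 *hold. Then* A1 *stops at a point of $P$, or it produces an infinite sequence whose accumulation points all lie in $P$.*

*Proof.* The algorithm stops only in $P$, so suppose that $x_n\notin P$ for all $n$. Then $F_{\rho_n}(x_n)\supset F_0(x_n)\ne\emptyset$. Thus rule (b) gives $x_{n+1}=x_n\in F_{\rho_n}(x_n)$, while H2 applies to rule (c). Hence

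$$x_{n+1}\in F_{\rho_n}(x_n)\quad\text{and}\quad h(x_n)\le h(x_{n+1}),\qquad\forall n.\tag{2}$$

Let $x$ be an accumulation point. By compactness, choose $n_1<n_2<\cdots$ such that $x_{n_k}\to x$ and $x_{n_k+1}$ tends to some $y\in E$. Since $n_k+1\le n_{k+1}$,

$$h(y)=\lim_k h(x_{n_k+1})\le\lim_k h(x_{n_{k+1}})=h(x).\tag{3}$$

If $x\notin P$, then $y\in F_0(x)$ by (2) and H1, and $x\notin F_0(x)$ by (1). So H2 gives $h(y)>h(x)$, contrary to (3). Therefore $x\in P$. ∎

## 6. An Application of Theorem 1.

Zangwill assumes closedness only outside the solution set. Since H1 is likewise imposed only outside $P$, his theorem follows by substitution.

**Corollary** (Zangwill). *Let $E$ be compact, $P\subset E$, $F:E\to\mathscr P(E)$, and let $h:E\to R$ be continuous. Suppose that at every $x\in E\setminus P$:*

(i) $F(x)\ne\emptyset$;

(ii) *$u_k\to x$, $v_k\to y$ and $v_k\in F(u_k)$ imply $y\in F(x)$;*

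(iii) *$h(y)>h(x)$ for all $y\in F(x)$.*

*Then a sequence with $x_{n+1}\in F(x_n)$ that never enters $P$ accumulates only in $P$.*

*Proof.* Put $F_\rho=F$ for all $\rho$. Then (i) and (iii) give (1), (ii) is H1, and (iii) gives H2. The sequence is a run of A1 that always uses rule (c). ∎

## 7. Algorithm A2.

In the two-phase algorithm an auxiliary point $z_n$ is chosen before $x_{n+1}$. Let $Z$ be a compact metric space; Yue's statement has $Z=E$. Let $\Delta_\rho:E\to\mathscr P(Z)$ and $F_\rho:E\times Z\to\mathscr P(E)$ be given for $\rho\ge0$, with $F_\rho$ increasing in $\rho$.

Let $M$ be the set of $x\in E$ such that $\Delta_0(x)=\emptyset$, or such that for some $z\in\Delta_0(x)$ the set $F_0(x,z)$ is empty or contains $x$. In this section $P$ is any set with $M\subset P\subset E$.

The assumptions are as follows, all parameters being nonnegative.

**H1′:** If $r_k\to0$, $(u_k,w_k,v_k)\to(x,z,y)$, $x\notin P$ and $v_k\in F_{r_k}(u_k,w_k)$, then $y\in F_0(x,z)$.

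**H2′:** There is a continuous $h:E\to R$ such that $h(y)>h(x)$ whenever $x\notin P$, $z\in\Delta_0(x)$, $x\notin F_\rho(x,z)$ and $y\in F_\rho(x,z)$.

**H3:** $\Delta_\sigma(x)\subset\Delta_\rho(x)$ for $x\in E$ and $\rho\le\sigma$.

**H4:** If $r_k\to0$, $(u_k,w_k)\to(x,z)$ and $w_k\in\Delta_{r_k}(u_k)$, then $z\in\Delta_0(x)$.

**H5′:** For each $x\in E\setminus P$ there is $\rho>0$ with $\Delta_\rho(x)\ne\emptyset$.

Yue's H5 requires, whenever $\Delta_0(x)\ne\emptyset$, that $\Delta_\rho$ be nonempty on a fixed neighbourhood of $x$ for all small $\rho$. It implies H5′, because $\Delta_0(x)\neq\emptyset$ outside $P$.

**Algorithm A2.** Choose $x_0\in E$ and nonnegative sequences $\rho_n\to0$, $\rho_n'\to0$.

Step $n$: if $x_n\in P$, stop.

Phase 1. If $\Delta_{\rho_n}(x_n)=\emptyset$, put $x_{n+1}=x_n$ and end the step, which we then call *idle*. Otherwise take any $z_n\in\Delta_{\rho_n}(x_n)$.

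Phase 2. If $F_{\rho_n'}(x_n,z_n)$ is empty or contains $x_n$, put $x_{n+1}=x_n$. Otherwise take any $x_{n+1}\in F_{\rho_n'}(x_n,z_n)$.

**Theorem 2.** *Let $E$ and $Z$ be compact, let $\{F_\rho\}$ be increasing, let $M\subset P\subset E$, and let* H1′, H2′, H3, H4 *and* H5′ *hold. Then* A2 *stops at a point of $P$, or it produces an infinite sequence whose accumulation points all lie in $P$.*

*Proof.* Suppose that $x_n\notin P$ for all $n$. An idle step only repeats the current point. By H5′, H3 and $\rho_n\to0$, every block of consecutive idle steps is finite. Deleting these steps and renumbering therefore leaves an infinite run with the same accumulation points and with tolerances still tending to zero. So we may assume that no step is idle.

By H3, $z_n\in\Delta_0(x_n)$. As $x_n\notin M$, we get $F_{\rho'_n}(x_n,z_n)\supset F_0(x_n,z_n)\ne\emptyset$. Phase 2 and H2′ now give

$$x_{n+1}\in F_{\rho_n'}(x_n,z_n)\quad\text{and}\quad h(x_n)\le h(x_{n+1}),\qquad\forall n.$$

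Given an accumulation point $x$, choose $n_1<n_2<\cdots$ such that $(x_{n_k},z_{n_k},x_{n_k+1})$ tends to a limit $(x,z,y)$. Then (3) holds as before, and $z\in\Delta_0(x)$ by H4. If $x\notin P$, then $y\in F_0(x,z)$ by H1′, and $x\notin F_0(x,z)$ because $x\notin M$. So H2′ gives $h(y)>h(x)$, contrary to (3). Therefore $x\in P$. ∎

**Remark 1.** Yue's Theorem 4 follows by taking $P=M$. He allows a stopping set larger than $M$ but states the conclusion for $M$. A run that stops can then only be said to end in the stopping set, since it may start there. An infinite run is also a run with stopping set $M$, so it accumulates only in $M$ when the assumptions hold with $P=M$, as they do in his proof.

**Remark 2.** If all $\rho_n$ are positive, H5′ is necessary for the conclusion to hold from every starting point. Indeed, a run started at a point where H5′ fails stays forever at that point, which is outside $P$.

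**Remark 3.** H5′ is strictly weaker than H5. Take $E=Z=[0,1]$, $h(x)=x$ and $F_\rho(x,z)=\{1\}$. Let $\Delta_\rho(x)$ be empty for $0<x<\rho$ and equal to $\{1\}$ otherwise. All the assumptions of Theorem 2 hold with $P=M=\{1\}$, but H5 fails at $x=0$.

## Abstract

We give a short, self-contained proof of Yue's convergence theorem for an increasing family of point-to-set maps on a compact set. Under his assumptions of closedness at $\rho=0$ and strict ascent of a continuous function, the algorithm with vanishing tolerances stops in the solution set or accumulates only there. The proof extracts one subsequence. It needs no neighbourhood estimate, no separate limiting argument for null steps, and no convergence of the full sequence of function values. The same argument gives Yue's two-phase theorem, with his local nonemptiness assumption weakened to a pointwise one.
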